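# Non-concentration of the number of solutions of random planted CSPs, and the reach of the convexity hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that planting a solution does not force the logarithm of the number $Z$ of solutions of a random Boolean CSP to concentrate. Specifically, we construct a single predicate, of large constant arity, with the following behaviour on a whole interval of clause densities: $\frac1n\log Z$ is close to $0$ with probability bounded away from zero, and exceeds $1/4$ with probability bounded away from zero. Hence the theorem of Abbe and Edwards, which gives concentration for planted $k$-SAT outside a countable set of densities, does not extend to all Boolean predicates, even with an $n$-dependent centering. Such examples are confined to NP-complete problems: if the Boolean clause functions have a common polymorphism other than a projection, then the variance of $\frac1n\log Z$, integrated over any bounded range of densities, tends to zero. Finally, we show that the convexity hypothesis under which Abbe and Edwards treat Goldreich's function holds exactly for constants, single variables and even parities, up to negation. This answers a question of theirs.

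## 1 Introduction

This paper asks for which Boolean constraint satisfaction problems (CSPs) the number of solutions of a random planted formula concentrates on the logarithmic scale.

For formulas without a planted solution, concentration was studied by Abbe and Montanari [2]. There, a bounded subformula may destroy all solutions. For example, a sparse random system of constraints $x_i\ne x_j$ has exponentially many solutions if its graph is bipartite and none otherwise, and below the percolation threshold both outcomes have positive limiting probability. Coarse satisfiability thresholds of Boolean CSPs were classified by Creignou and Daudé [8] and Istrate [15].

Planting appears to remove this difficulty, since every subformula is then satisfiable. Abbe and Montanari [3] proved that $\frac1n\mathbb E\log Z$ converges for planted $k$-SAT and related models. Abbe and Edwards [1] deduced that $\frac1n\log Z$ converges in probability outside a countable set of densities, and asked whether the exceptional set is only a technicality. Later work by the cavity method [6, 7] gives much finer information on planted models that satisfy symmetry, balance and convexity conditions. We know of no earlier result that decides whether concentration holds for arbitrary Boolean clause functions.

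We show that it does not. For a suitable predicate and a rescaled density $\lambda\in[\epsilon,1-\epsilon]$, up to errors $\epsilon$ in the values and in the probabilities,
$$
\frac1n\log Z\approx\begin{cases}(2-\lambda)/4&\text{with probability }\pi(\lambda),\\ 0&\text{with probability }1-\pi(\lambda),\end{cases}
\qquad \pi(\lambda)=e^{\lambda/2}\Big(\frac{1-\lambda}{1+\lambda}\Big)^{1/4}.
$$
The function $\pi$ decreases continuously from $1$ to $0$ on $[0,1]$. In the first outcome, nearly all solutions lie in a second phase, in which almost every planted one has been switched off. A short odd cycle can destroy this phase while leaving the planted solution intact.

The closest construction that we know is due to Hatami and Molloy [14], for unplanted CSPs on five values. Their constraints confine each component to one of two parts of the domain, and an odd cycle rules out one of the parts. A Boolean domain has no room for such a partition. We separate the phases instead by their density of ones, which the predicate reads from a long block of its arguments.

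We then determine where such examples can occur. We give a finite condition on the clause functions that is necessary for concentration to fail on an interval, and show that it is incompatible with every nontrivial polymorphism. In this worst-case sense, non-concentration implies hardness. The proof follows the scheme of [1, 11, 17], which combines Bourgain's theorem with supersaturation. In [1], the small formula supplied by Bourgain's theorem is simulated by clauses that force planted values. Such clauses need not exist in general, and we replace them by forests, using the idea of tree duality from [10].

Our last result concerns Goldreich's one-way function candidate [13]. In [1], concentration of the number of preimages around an $n$-independent value is obtained for antisymmetric predicates that satisfy a convexity condition, Hypothesis H. It is asked there whether such a predicate can also have the balance properties that avoid the attacks of [4], and a computer search rules this out for $k\le5$. We find all predicates that satisfy Hypothesis H, and conclude that the answer is negative for every $k$.

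## 2 Models

### 2.1 Planted CSPs with arbitrary clause functions

Fix $k\ge2$. A *family* $\mathcal F$ is a finite nonempty list of nonempty relations $f\subseteq\{0,1\}^k$. A *clause* is a pair $(f,e)$, where $f\in\mathcal F$ and $e$ is an ordered $k$-tuple of distinct variables. An assignment $x$ satisfies it if $x[e]\in f$. Let $N$ be the number of clauses on $n$ variables. As in [1, Section 2.1], the planted formula $F(n,\alpha)$ is drawn in two steps.

- Choose a uniformly random $v^0\in\{0,1\}^n$.
- Keep each clause that $v^0$ satisfies with probability $p=\alpha n/N$, independently.

Let $Z(F)$ be the number of solutions of $F$. With logarithms in base 2, put
$$\phi_n(\alpha)=\tfrac1n\log Z(F(n,\alpha))\in[0,1],\qquad \psi_n(\alpha)=\mathbb E\,\phi_n(\alpha).$$
The *type* of a variable is its planted value, and $V_0,V_1$ are the two type classes. We write $|x|$ for the number of ones in $x$ and $\bar x$ for its complement.

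In the proofs, each admissible clause appears a Poisson($p$) number of times. This changes the law of the set of clauses by $o(1)$ in total variation, uniformly for bounded $\alpha$, since the squared Hellinger distance is $O(Np^3)$. "With high probability" (w.h.p.) refers to $n\to\infty$.

### 2.2 Predicates for Goldreich's function

Goldreich's function evaluates a predicate $\chi:\{0,1\}^k\to\{0,1\}$ on random $k$-tuples of its input. For a probability measure $\nu$ on $\{0,1\}^\ell$, let $y_1,\dots,y_k$ be independent with law $\nu$, apply $\chi$ coordinatewise, and set
$$\Gamma_\ell(\nu)=\tfrac12\,\mathbb P\big[\chi(y_1,\dots,y_k)\in\{0^\ell,1^\ell\}\big].$$

**Hypothesis H** ([1, 3]). The function $\Gamma_\ell$ is convex for every $\ell\ge1$.

Following [1], we call $\chi$ *antisymmetric* if $\chi(x)\neq\chi(\bar x)$ for some $x$.

## 3 Overview of results

### 3.1 Non-concentration on an interval of densities

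Our main result is the following.

**Theorem 1.** *For every $0<\epsilon<1/10$ there exist $k$ and a relation $R\subseteq\{0,1\}^k$ such that the following holds for the family $\{R\}$. If $\lambda:=4\alpha|R|2^{-k}$ lies in $[\epsilon,1-\epsilon]$, then*
$$\liminf_{n\to\infty}\mathbb P\Big[\Big|\phi_n(\alpha)-\frac{2-\lambda}4\Big|\le\epsilon\Big]\ge\pi(\lambda)-\epsilon,$$
$$\liminf_{n\to\infty}\mathbb P\big[\phi_n(\alpha)\le\epsilon\big]\ge1-\pi(\lambda)-\epsilon.$$

For instance, take $\epsilon=0.01$ and any $\lambda\in[0.5,0.9]$. For large $n$, we have $\phi_n(\alpha)\le0.01$ with probability at least $0.01$, and $\phi_n(\alpha)>1/4$ with probability at least $0.7$. So the property $Z<2^{n/8}$ has a coarse threshold, and neither Theorem 1 nor Lemma 3 of [1] extends to all Boolean families.

### 3.2 Concentration for families that are not fragile

For $z\in f$, let $f^z=\{x\in f: x\wedge z=0^k\}$. This is what remains of a clause with planted pattern $z$ once its planted ones are switched off.

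**Definition 1.** A family $\mathcal F$ is *fragile* if all of the following hold.

- (F1) For all $f\in\mathcal F$ and $z\in f$, the set $f^z$ is nonempty, and every coordinate $j$ with $z_j=0$ takes both values on $f^z$.
- (F2) Some $f\in\mathcal F$ does not contain $0^k$.
- (F3) Some $f\in\mathcal F$ is not closed under complementation.

The *mirror* of $\mathcal F$ is obtained by exchanging $0$ and $1$ in every relation.

**Theorem 2.** *Suppose that neither $\mathcal F$ nor its mirror is fragile.*

1. *For every $A>0$, $\int_0^A\operatorname{Var}\phi_n(\alpha)\,d\alpha\to0$.*
2. *Suppose that $\psi_n\to\phi$ pointwise along some sequence of values of $n$. Then, along this sequence, $\phi_n(\alpha)\to\phi(\alpha)$ in probability for every $\alpha>0$ outside the countable set of discontinuities of $\phi$.*

The functions $\psi_n$ are non-increasing, so by Helly's selection theorem every sequence has a subsequence as in part 2. We do not prove that the full sequence $\psi_n$ converges.

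The theorem covers every family closed under negating arguments, such as $k$-SAT. Indeed, (F1) says that a relation containing $1^k$ contains $0^k$, and in such a family this makes every relation closed under complementation.

A *polymorphism* of $\mathcal F$ is a Boolean operation that, applied coordinatewise, preserves every $f\in\mathcal F$. A *co-clone* is a class of relations closed under definitions by conjunction, equality and existential quantification.

**Corollary 3.** *The conclusions of Theorem 2 hold whenever $\mathcal F$ has a polymorphism that is not a projection. Consequently:*

1. *If they fail for $\mathcal F$, then the decision problem $\mathrm{CSP}(\mathcal F)$ is NP-complete.*
2. *They hold for all families drawn from a given Boolean co-clone if and only if that co-clone is not the class of all Boolean relations.*

The converse of part 1 is false, as 3-SAT shows.

### 3.3 The predicates that satisfy Hypothesis H

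**Theorem 4.** *A predicate $\chi$ satisfies Hypothesis H if and only if $\chi(x)=c\oplus\bigoplus_{i\in S}x_i$, where $c\in\{0,1\}$ and $|S|$ is even or equal to $1$.*

If $|S|$ is even, then $\chi(\bar x)=\chi(x)$ for all $x$. Hence the hypotheses of [1, Theorem 6] are met only by a single variable or its negation.

## 4 The main proofs

We first prove Theorem 1, and then the main step of Theorem 2. The remaining proofs are in the appendices.

### 4.1 A predicate with two phases

We use two classical facts about a graph on $n'$ vertices with $(\lambda/2+o(1))n'$ independent uniform edges; see [5].

- (G1) The numbers of cycles of lengths $j=3,4,\dots$ converge jointly to independent Poisson variables with means $\lambda^j/2j$. The expected number of cycles of length $j\ge2$ is at most $(\lambda+o(1))^j$, uniformly in $j$.
- (G2) For every $\eta>0$, if $\lambda$ is large enough, then w.h.p. the largest component misses at most $\eta n'$ vertices.

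For $\lambda<1$, (G1) shows that the graph is bipartite with probability tending to $\exp(-\sum_{j\ge3\text{ odd}}\lambda^j/2j)=\pi(\lambda)$.

Fix $L\ge10$ with $\sum_{j>L}(1-\epsilon)^j\le\epsilon/2$, and put $\eta=\epsilon/(10L)$. Let $r$ be a multiple of 10, sufficiently large in terms of $\epsilon$. Put $d=r^2$ and $k=3+2r+d$. Write the arguments of $R$ as
$$(u,a,c,s)\in\{0,1\}^3\times\{0,1\}^r\times\{0,1\}^r\times\{0,1\}^d.$$
The relation $R$ is defined by three conditions.

- (R1) $u_1+u_2+u_3=1$.
- (R2) $a_1=\dots=a_r$.
- (R3) If $|s|>0.4d$, then $a=1^r$ and $c=0^r$.

The *pattern* of a clause on the tuple $e$ is $v^0[e]\in R$. Call the pattern, and the clause, *rare* if $|s|\le0.4d$ and *common* otherwise. Let $\theta=\mathbb P[\mathrm{Bin}(d,\frac12)\le0.4d]\le e^{-d/50}$. There are $3\cdot2^{r+1}\theta2^d$ rare patterns and $3(1-\theta)2^d$ common ones. So at most a fraction $\frac12e^{-d/100}$ of the patterns are rare.

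Let $M$ be the number of clauses and $M'$ the number of rare clauses. W.h.p.
$$|V_0|,|V_1|=\tfrac n2+o(n),\qquad M=\tfrac{\lambda n}4+o(n)\le\tfrac n4,\qquad M'\le e^{-d/100}M,$$
and each pattern occurs $(1+o(1))M/|R|$ times. We condition on $v^0$ and on a list of patterns with these properties.

It remains to fill the *slots* of the clauses with variables. Given any set of other slots, a slot is a mixture of uniform choices from its type class with at most $k$ variables removed. Moreover, the law of the slots is that of independent uniform choices, conditioned on no clause repeating a variable. This event has probability bounded away from zero, so statements that hold w.h.p. may be verified with independent slots.

Each clause has two $u$-slots of type 0 and one of type 1. Join the first two by an edge, and call the third variable the *guard* of this edge. This defines a graph $W$ on $V_0$ with $M$ independent uniform edges. Its average degree tends to $\lambda$.

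**Lemma 5.** *There is a set $K\subseteq V_1$, determined by the $a$-slots, on which every solution is constant, and such that w.h.p.:*

1. *$|V_1\setminus K|\le\eta n$;*
2. *at most $2^{2\eta n}$ solutions equal $1$ on $K$;*
3. *at most $2^{((2-\lambda)/4+2\eta)n}$ solutions equal $0$ on $K$.*

*Proof.* We work with independent slots. Split the $a$-block of each common clause into $r/2$ pairs. These give at least $rM/4$ independent uniform edges on $V_1$. Let $K$ be the largest component of this graph. Every solution is constant on $K$ by (R2), and part 1 follows from (G2).

Call a clause *strong* if more than $0.4d$ of its $s$-slots lie in $K$. A strong clause is common. At least $3/4$ of the clauses have at least $0.45d$ $s$-slots of type 1. Since $|K|\ge0.99|V_1|$, each of these clauses is strong with probability at least $3/4$, independently given $K$. So w.h.p. at least $M/2$ clauses are strong. Their $c$-slots are at least $rM/2$ independent uniform elements of $V_0$, and w.h.p. they miss at most $\eta n$ variables of $V_0$. By (R3), a solution that equals 1 on $K$ vanishes on all these slots. This proves part 2.

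By (R1), a solution that equals 0 on $K$ takes different values at the ends of every edge of $W$ whose guard is in $K$. W.h.p. at most $3\eta M+o(n)\le0.8\eta n$ guards lie outside $K$, and by (G1) the graph $W$ has $o(n)$ cycles. So the edges guarded by $K$ contain a forest with at least $M-0.8\eta n-o(n)$ edges. The number of solutions in question is therefore at most $2^{\eta n}\,2^{|V_0|-M+0.8\eta n+o(n)}$. This proves part 3. ∎

We next show that odd cycles of $W$ are essentially the only obstruction to the second phase.

**Lemma 6.** *With probability at least $\pi(\lambda)-\epsilon/2-o(1)$, we have $\phi_n(\alpha)\ge(2-\lambda)/4-\epsilon$.*

*Proof.* We count solutions that vanish on $V_1$. We first satisfy (R1) and (R2), and then repair the clauses with $|s|>0.4d$.

**Step 1: conditions (R1) and (R2).** Let $W^+$ be the hypergraph on $V_0$ formed by the edges of $W$ and the $a$-blocks of type 0. Such blocks occur only in rare clauses. An assignment that vanishes on $V_1$ satisfies (R1) and (R2) exactly when it is non-constant on each edge of $W$ and constant on each of these blocks. Put
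$$\mu=\frac{r^2M'}{|V_0|-k}\le r^2e^{-d/100},\qquad \sigma=\frac{2M}{|V_0|-k}+\mu\le1-\frac\epsilon2 .$$
To specify a path in $W^+$, choose for each step an edge with an entry slot and an exit slot. There are at most $2M+r^2M'$ choices per step. Each entry slot holds the required variable with conditional probability at most $1/(|V_0|-k)$. So the expected number of paths of length $j$ from a given vertex is at most $\sigma^j$. In the same way, the expected number of cycles through an $a$-block is at most $\mu/(1-\sigma)\le\epsilon/4$.

The *cells* are the components of $W^+$ and the singletons of $V_1$. The path count gives $\mathbb E\sum_C|C|^2\le2n/\epsilon$, where the sum is over cells. Put $D=8/\epsilon^2$. With probability at least $\pi(\lambda)-\epsilon/2-o(1)$,
$$W\text{ is bipartite},\qquad\text{no cycle of }W^+\text{ uses an }a\text{-block},\qquad\sum_C|C|^2\le Dn.$$
Condition on $u$-slots and $a$-slots with these properties. Each component of $W^+$ then has exactly two admissible assignments, and they are complementary. We obtain $2^\kappa$ *reference assignments* that vanish on $V_1$ and satisfy (R1) and (R2), where $\kappa\ge|V_0|-M-rM'$.

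**Step 2: expansion.** Say that a clause *meets* a cell if one of its $s$-slots lies in that cell. We claim that w.h.p.
$$\text{every set of }j\le n/d^2\text{ clauses meets at least }0.99\,dj\text{ cells.}\tag{1}$$
Reveal the $dj$ $s$-slots of such a set one at a time. By Cauchy–Schwarz, the cells met so far contain at most $\sqrt{Ddjn}$ variables. Since $d\le(n/j)^{1/2}$ and $d$ is large, the next slot falls in one of these cells with probability at most
$$3\sqrt{Ddj/n}\le3\sqrt D\,(j/n)^{1/4}\le(j/n)^{1/8}.$$
If the set violates (1), this happens more than $dj/100$ times. So the probability that some set of size $j$ violates (1) is at most
$$(en/j)^j\,2^{dj}\,(j/n)^{dj/800}\le(j/n)^j,$$
where we again use that $j/n\le d^{-2}$ and $d$ is large. The sum over $j$ is $o(1)$, which proves the claim.

A given clause has two $s$-slots in the same cell with probability at most $9d^2D/n$. So w.h.p. only $o(n)$ clauses do. Fix slots for which this and (1) hold.

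**Step 3: repair.** For a reference assignment $x$, let $S_0$ be the set of clauses in whose $s$-block $x$ has more than $0.35d$ ones. A common clause has fewer than $0.6d$ $s$-slots of type 0. If these lie in distinct cells and $x$ is chosen uniformly, their values are independent fair bits. By Hoeffding's inequality, the clause then belongs to $S_0$ with probability at most $e^{-d/120}$. The average size of $S_0$ is thus at most
$$Me^{-d/120}+M'+o(n)\le ne^{-d/120}.$$
So at least half of the reference assignments have $|S_0|\le2ne^{-d/120}$. Fix such an $x$.

Start from $S=S_0$. As long as some clause outside $S$ has more than $0.05d$ of its $s$-slots in cells met by $S$, add it to $S$. Suppose that $j=|S_0|\ge1$ clauses were added. We would then have $2j\le n/d^2$ clauses that meet at most $1.95\,dj$ cells, contrary to (1). So the process stops with $|S|\le2|S_0|$.

By (1) and Hall's theorem, we can assign to each clause of $S$ exactly $0.6d$ cells that it meets, with no cell assigned twice. In each assigned cell, choose one $s$-slot of its clause. If the variable in that slot equals 1, complement $x$ on the cell. Only components of $W^+$ are complemented, so (R1) and (R2) still hold.

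Each clause of $S$ now has at least $0.6d$ zeros in its $s$-block. Each clause outside $S$ has at most $0.35d+0.05d$ ones there. So (R3) holds for every clause, and we have a solution.

This solution differs from $x$ on at most $\rho n$ cells, where $\rho=4de^{-d/120}$. Each solution therefore arises from at most $2^{h(\rho)n}$ reference assignments, where $h$ is the binary entropy. Hence
$$\log Z\ge\kappa-1-h(\rho)n\ge\Big(\frac{2-\lambda}4-\epsilon\Big)n$$
for $r$ large. ∎

*Proof of Theorem 1.* Lemma 5 gives $\phi_n(\alpha)\le(2-\lambda)/4+\epsilon$ w.h.p. Together with Lemma 6, this proves the first inequality.

By (G1) and the choice of $L$, the graph $W$ has an odd cycle of length at most $L$ with probability at least $1-\pi(\lambda)-\epsilon/2-o(1)$. Reveal all slots except the guards, which determines $W$ and $K$, and select such a cycle. If $|V_1\setminus K|\le\eta n$, then all its guards lie in $K$ with probability at least $1-3\eta L=1-0.3\epsilon$. In that case (R1) excludes every solution that equals 0 on $K$. Part 2 of Lemma 5 then gives $\phi_n(\alpha)\le2\eta$, except on an event of probability $o(1)$. This proves the second inequality. ∎

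### 4.2 Simulating a formula by a forest

In this subsection and the next, we assume that neither $\mathcal F$ nor its mirror is fragile.

A *typed formula* is an $\mathcal F$-formula together with a solution, whose values are called types. It is a *forest* if its variable–clause incidence graph has no cycle. A *pin of kind $a\to b$* requires a variable of type $a$ to take the value $b$. For a set $\Sigma$ of kinds, a *$\Sigma$-formula* is a typed formula in which some variables carry one pin each, of kinds in $\Sigma$.

**Lemma 7.** *If every $\Sigma$-forest is satisfiable, then every $\Sigma$-formula is satisfiable.*

*Proof.* Add to $\Sigma$ each kind $a\to b$ for which some $\Sigma$-forest forces an unpinned variable of type $a$ to equal $b$. A pin of a new kind can be replaced by attaching a fresh copy of such a forest, and this creates no cycle. So all forests for the enlarged set are satisfiable, and they force no further kinds. We may therefore assume the following.

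- (i) A single clause with pins from $\Sigma$ is satisfiable.
- (ii) If such a clause forces an unpinned variable of type $a$ to equal $b$, then $(a\to b)\in\Sigma$.

If $\Sigma$ contains neither $1\to0$ nor $0\to1$, the types satisfy every $\Sigma$-formula. Passing to the mirror if necessary, we assume that $(1\to0)\in\Sigma$.

**Case 1:** $(0\to1)\in\Sigma$. By (i), every relation is closed under complementation. If $\Sigma$ has no other member, the complement of the types is a solution. If $(1\to1)\in\Sigma$, then pinning all variables of a clause to 1 shows that $1^k\in f$ for every $f$. Applying (i) to the pattern $1^k$ gives $f=\{0,1\}^k$, and there is nothing to prove. The case $(0\to0)\in\Sigma$ is symmetric.

**Case 2:** $(0\to1)\notin\Sigma$ and $(1\to1)\in\Sigma$. We claim that each $f$ is closed under changing ones to zeros. If $1^k\in f$, then $f=\{0,1\}^k$ by (i). Otherwise take $z\in f$ of maximum weight and pin its ones to 1. This forces its zeros to 0, so $(0\to0)\in\Sigma$ by (ii), and the claim follows from (i). Now give each pinned variable its required value and each other variable its type. This assignment lies below the types, so it is a solution.

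**Case 3:** $\Sigma=\{1\to0,\ 0\to0\}$. By (i), every relation contains $0^k$. The zero assignment is a solution.

**Case 4:** $\Sigma=\{1\to0\}$. Here (i) and (ii) give (F1), so (F2) or (F3) fails. Accordingly, the zero assignment or the complement of the types is a solution. ∎

**Lemma 8.** *Let $B$ be a typed formula on variables $1,\dots,h$. There is a typed forest $T$, with disjoint nonempty sets of variables $X_1,\dots,X_h$, such that:*

1. *all variables of $X_j$ have the same type as $j$;*
2. *for every solution $x$ of $T$, there is a tuple $(i_1,\dots,i_h)\in X_1\times\dots\times X_h$ for which $(x_{i_1},\dots,x_{i_h})$ satisfies $B$.*

*Proof.* Call a list $P=(P_1,\dots,P_h)$ of nonempty subsets of $\{0,1\}$ *bad* if $B$ has no solution in $P_1\times\dots\times P_h$. For a bad list, pin $j$ to $b$ whenever $P_j=\{b\}$, and let $\Sigma_P$ be the set of kinds used. The pinned formula is unsatisfiable, so Lemma 7 gives an unsatisfiable $\Sigma_P$-forest $T_P$.

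Remove the pins of $T_P$. If a variable carried a pin $a\to b$, put it in a set $X_j$ for which $j$ has type $a$ and $P_j=\{b\}$. Let $T$ be the disjoint union of these forests over all bad lists, with one extra isolated variable in each $X_j$.

Given a solution $x$ of $T$, let $P_j$ be the set of values of $x$ on $X_j$. If this list $P$ were bad, then $x$ would obey all the pins of $T_P$, which is impossible. So $B$ has a solution in $P_1\times\dots\times P_h$, as required. ∎

### 4.3 Bourgain's theorem and concentration for a balanced planting

Let $\mu_q$ be the product measure with parameter $q$ on the subsets of a finite set. We use the following form of Bourgain's theorem.

**Theorem 9** (Bourgain [11]; see [16, Theorem 1.4]). *For all $\tau,C>0$ there exist $t,\delta>0$ with the following property. Let $\mathcal A$ be monotone increasing and let $0<q\le1/2$. If $\tau\le\mu_q(\mathcal A)\le1-\tau$ and $q\frac{d}{dq}\mu_q(\mathcal A)\le C$, then some set $B$ of size at most $t$ satisfies*
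$$\mu_q(x\in\mathcal A\mid B\subseteq x)\ge\mu_q(\mathcal A)+\delta.$$

Let $m=m(n)\le n/2$ satisfy $m/n\to1/2$. Let $G_\alpha$ be the planted formula with $m$ variables of each type and clause intensity $p=\alpha n/N$. Put $Y_\alpha=\frac1n\log Z(G_\alpha)$.

**Lemma 10.** *For every $A>0$, $\int_0^A\operatorname{Var}Y_\alpha\,d\alpha\to0$.*

*Proof.* Put $Q(\alpha,y)=\mathbb P[Y_\alpha<y]$, which is non-decreasing in both arguments. If $Y'_\alpha$ is an independent copy of $Y_\alpha$, then
$$\operatorname{Var}Y_\alpha\le\tfrac12\mathbb E|Y_\alpha-Y'_\alpha|=\int_0^1Q(1-Q)\,dy.$$
Suppose that the lemma fails. Then there is $\tau>0$ such that, along a subsequence, the set $\{\tau\le Q\le1-\tau\}$ has area at least $\tau$ in $[0,A]\times[0,1]$. Put $\xi=1/\log n$. Over this rectangle,
$$\iint\partial_\alpha Q\le1,\qquad\iint\big(Q(\alpha+\xi,y+\xi)-Q(\alpha,y)\big)\le(A+1)\xi.$$
By Markov's inequality, for large $n$ there is a point $(\alpha,y)$, depending on $n$, with $\alpha>0$ and
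$$\tau\le Q(\alpha,y)\le1-\tau,\qquad\partial_\alpha Q(\alpha,y)\le2/\tau,\qquad Q(\alpha+\xi,y+\xi)\le Q(\alpha,y)+\sqrt\xi.\tag2$$

Apply Theorem 9 to $\mathcal A=\{Z<2^{yn}\}$, with $q=1-e^{-p}$ and $C=4A/\tau$. We obtain a typed formula $B$ of bounded size whose addition raises the probability of $\mathcal A$ by at least $\delta$. Pass to a subsequence on which $B$ is fixed up to isomorphism.

Both $\mathcal A$ and the law of $G_\alpha$ are invariant under type-preserving permutations, so every type-preserving copy of $B$ has the same effect. Say that a copy $B'$ *kills* a formula $H$ if $H\cup B'\in\mathcal A$. By averaging, with probability at least $\delta/2$ the formula $H=G_\alpha$ lies outside $\mathcal A$ and is killed by at least a fraction $\delta/2$ of the copies. Fix such an $H$.

Let $T$ and $X_1,\dots,X_h$ be given by Lemma 8. Suppose that $T$ has $v$ variables and $g$ clauses, and put $w=\prod_j|X_j|$. Call a type-preserving embedding of $T$ *good* if each of the $w$ tuples in $X_1\times\dots\times X_h$ is sent to a copy of $B$ that kills $H$.

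The killing copies have density at least $\delta/3$ in the corresponding product of type classes. Apply Jensen's inequality once in each of the $h$ coordinates, as in the usual proof of supersaturation [9]. It shows that a uniform type-preserving map sends all $w$ tuples to killing copies with probability at least $(\delta/3)^w$. Almost all such maps are injective, so there are $\Omega(n^v)$ good embeddings.

Write $G_{\alpha+\xi}=H\cup G'$, where $G'$ is an independent copy of $G_\xi$. It contains each admissible clause with probability $q'=\Theta(\xi n^{1-k})$. Let $U$ count the good embeddings whose clauses all lie in $G'$, so that $\mathbb EU=\Omega(n^vq'^g)$. If two embeddings share $i\ge1$ clauses, they share at least $(k-1)i+1$ variables, because $T$ is a forest. Therefore
$$\frac{\operatorname{Var}U}{(\mathbb EU)^2}=O\Big(\sum_{i=1}^g n^{-(k-1)i-1}q'^{-i}\Big)=O(\xi^{-g}/n)=o(1),$$
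uniformly in $H$. So $U>0$ w.h.p.

When $U>0$, Lemma 8 shows that every solution of $H\cup G'$ satisfies one of $w$ killing copies of $B$. Hence $Z(H\cup G')<w2^{yn}\le2^{(y+\xi)n}$. It follows that
$$Q(\alpha+\xi,y+\xi)\ge Q(\alpha,y)+\delta/2-o(1),$$
which contradicts (2). ∎

## 5 Open problems

Corollary 3 is a dichotomy for co-clones, but for an individual family we only have a necessary condition for non-concentration. It would be interesting to characterize the families that fail to concentrate on an interval, and to find the least arity of such a family. We have made no attempt to optimize $k$.

In Theorem 1, the two values of $\phi_n$ can differ by almost $1/2$. Can they differ by almost $1$?

Finally, Theorem 2 leaves open whether $\psi_n$ converges for every family that it covers, and for which of these families the countable exceptional set is empty.

## Appendix A. From a balanced to a uniform planting

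For a general family, the law of $Z$ depends on the sizes of the type classes. We show that their fluctuations are harmless.

*Proof of Theorem 2.* Fix $A,\zeta>0$ and apply Lemma 10 with $m=\lfloor n/2-\zeta\sqrt n\rfloor$. By Chebyshev's inequality, both type classes have at least $m$ variables with probability at least $1-1/(4\zeta^2)$. Condition on such a $v^0$. Choose $m$ *core* variables of each type, which leaves $j=n-2m=O(\sqrt n)$ extra variables. All constants below depend only on $\mathcal F$, $A$ and $\zeta$, and $\alpha$ ranges over $(0,A]$.

Deleting the extra variables and their clauses leaves a copy of $G_\alpha$. In this coupling,
$$\phi_n(\alpha)\le Y_\alpha+j/n.\tag3$$

For the other direction, choose a uniform type-preserving injection of the extra variables into the core, with image $J$. Identify each extra variable with its image. This cannot increase $Z$. With probability $1-O(j/n)$, no clause contains both an extra variable and its image, and we discard any clause that does. Given $J$, the result is a Poisson formula on the core in which an admissible clause $(f,e)$ has intensity $p\,2^{|e\cap J|}$.

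Let $\Lambda_J$ be its likelihood ratio with respect to $G_\alpha$. For any two images $J,J'$,
$$\mathbb E[\Lambda_J\Lambda_{J'}]=\exp\Big(p\sum_{(f,e)}(2^{|e\cap J|}-1)(2^{|e\cap J'|}-1)\Big)\le\exp\big(C_1|J\cap J'|+C_1j^2/n\big).$$
Here we used that $O(|J\cap J'|n^{k-1}+j^2n^{k-2})$ clauses meet both sets. Any $i$ given core variables all lie in $J$ with probability at most $(j/m)^i$. So for independent $J,J'$,
$$\mathbb E\,e^{C_1|J\cap J'|}\le\big(1+(e^{C_1}-1)j/m\big)^j=O(1).$$
Thus the likelihood ratio averaged over $J$ has second moment at most a constant $C_2$. By Cauchy–Schwarz, for every $y$,
$$\mathbb P[\phi_n(\alpha)<y\mid v^0]\le\sqrt{C_2\,\mathbb P[Y_\alpha<y]}+o(1).\tag4$$

Fix $\eta>0$. Using (3), (4) and Chebyshev's inequality to bound the probability that $|\phi_n(\alpha)-\mathbb EY_\alpha|>2\eta$, we get
$$\operatorname{Var}\phi_n(\alpha)\le4\eta^2+\frac1{4\zeta^2}+\frac{\operatorname{Var}Y_\alpha}{\eta^2}+\frac{\sqrt{C_2\operatorname{Var}Y_\alpha}}{\eta}+o(1),$$
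uniformly in $\alpha$. Integrate over $\alpha$ and let $n\to\infty$. Then let $\eta\to0$ and $\zeta\to\infty$. This proves part 1.

For part 2, let $\alpha>0$ be a continuity point of $\phi$ and let $0<\rho<\alpha$. By part 1, there are $\alpha'_n\in[\alpha-\rho,\alpha]$ and $\alpha''_n\in[\alpha,\alpha+\rho]$ at which the variance tends to zero. In the monotone coupling,
$$\phi_n(\alpha''_n)\le\phi_n(\alpha)\le\phi_n(\alpha'_n).$$
The two outer variables have means between $\psi_n(\alpha+\rho)$ and $\psi_n(\alpha-\rho)$. Hence, w.h.p. along the given sequence,
$$\phi(\alpha+\rho)-\rho\le\phi_n(\alpha)\le\phi(\alpha-\rho)+\rho.$$
Letting $\rho\to0$ completes the proof. ∎

## Appendix B. Proof of Corollary 3

By Post's classification [18], a Boolean family with a polymorphism other than a projection has one of seven: a constant $0$ or $1$, negation, $\wedge$, $\vee$, ternary majority, or $x\oplus y\oplus z$. This list is invariant under mirroring. So it suffices to show that each of these operations, together with (F1), contradicts (F2) or (F3). Assume (F1) and let $f\in\mathcal F$.

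- **Constant 0 or negation.** These contradict (F2) and (F3) respectively.
- **Constant 1.** Applying (F1) to $z=1^k$ gives $0^k\in f$.
- **$\wedge$.** For $z\in f$ and $x\in f^z$, we have $0^k=x\wedge z\in f$.
- **$\vee$.** By (F1), the join of all members of $f^z$ is $\bar z$. So $f$ is closed under complementation.
- **Majority.** Take $z\in f$, and $x\in f^z$ of minimum weight. If $x_j=1$, then (F1) gives $y\in f^z$ with $y_j=0$. Then $\mathrm{maj}(z,x,y)=x\wedge y$ is a lighter member of $f^z$, a contradiction. So $x=0^k$.
- **$x\oplus y\oplus z$.** Here $f$ is an affine subspace of $\mathbb F_2^k$. Suppose that $0^k\notin f$, and take a minimal set $S$ such that $\bigoplus_{i\in S}x_i=1$ on $f$. No parity over a nonempty proper subset $S'$ of $S$ is constant on $f$, since otherwise $S'$ or $S\setminus S'$ would contradict minimality. So the projection of $f$ to $S$ consists of all vectors of odd weight. If $|S|$ is odd, some $z\in f$ equals 1 throughout $S$, and then $f^z$ is empty. If $|S|$ is even, some $z\in f$ has exactly one zero $j$ in $S$, and then $x_j=1$ throughout $f^z$. Both contradict (F1), so $0^k\in f$.

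This proves the first assertion. Part 1 follows from Schaefer's theorem [19], by which $\mathrm{CSP}(\mathcal F)$ is NP-complete when all polymorphisms of $\mathcal F$ are projections.

For part 2, a co-clone contains every nonempty relation preserved by its polymorphisms [12]. So a co-clone other than the class of all relations has a polymorphism that is not a projection, and the first assertion applies. The class of all relations contains the relation of Theorem 1 with $\epsilon=0.01$. For this relation, part 1 of Theorem 2 fails by Fatou's lemma. ∎

## Appendix C. Proof of Theorem 4

Suppose first that $\chi(x)=c\oplus\bigoplus_{i\in S}x_i$. For $I\subseteq[\ell]$, put $\hat\nu(I)=\sum_y\nu(y)(-1)^{\sum_{i\in I}y_i}$. Expanding the indicator of $\{0^\ell,1^\ell\}$ in characters gives
$$\Gamma_\ell(\nu)=2^{-\ell}\sum_{|I|\text{ even}}\hat\nu(I)^{|S|}.$$
This is convex if $|S|$ is even or equal to 1. If $|S|\ge3$ is odd, then $\Gamma_2(\nu)=\frac14(1+\hat\nu(\{1,2\})^{|S|})$ is not convex, since $\hat\nu(\{1,2\})$ ranges over $[-1,1]$.

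It remains to show that Hypothesis H fails when $\chi$ is not affine over $\mathbb F_2$. In that case some second discrete derivative of $\chi$ is nonzero. So we can fix all but two arguments to obtain a function $g^*:\{0,1\}^2\to\{0,1\}$ that takes one of its values at exactly one point $(\sigma,\tau)$.

Let $T$ be a large integer. Index $\ell$ coordinates by the pairs $(\omega,\omega')\in\{0,1\}^T\times\{0,1\}^T$ such that $(\omega_i,\omega'_j)\ne(\sigma,\tau)$ for all $i,j$. Define $y_i,y'_j\in\{0,1\}^\ell$ by
$$y_i(\omega,\omega')=\omega_i,\qquad y'_j(\omega,\omega')=\omega'_j.$$
For $i\ne j$, the pair $(y_i,y_j)$ takes all four values in $\{0,1\}^2$, and so does $(y'_i,y'_j)$. For all $i,j$, the vector $g^*(y_i,y'_j)$ is constant. Put
$$\nu_0=\tfrac12(\delta_{0^\ell}+\delta_{1^\ell}),\qquad\beta=\sum_i\delta_{y_i}-\sum_j\delta_{y'_j}.$$

The function $\Gamma_\ell$ is a polynomial. If it is convex on the simplex, its second derivative in any direction of total mass zero is nonnegative in the relative interior. By continuity, the same holds at $\nu_0$.

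The coefficient of $t^2$ in $2\Gamma_\ell(\nu_0+t\beta)$ is $2^{2-k}\sum_gI(g)$. Here $g$ runs over the $\binom k22^{k-2}$ restrictions of $\chi$ to two arguments, and
$$I(g)=\sum_{y,y'}\beta(y)\beta(y')\,\mathbf 1[g(y,y')\text{ is constant}].$$
If $g$ is constant, then $I(g)=0$, because $\beta$ has mass zero. If $g$ is not constant, the pairs $(y_i,y_j)$ and $(y'_i,y'_j)$ with $i\neq j$ contribute nothing. The diagonal pairs contribute at most $2T$, and the mixed pairs contribute at most $0$. So $I(g)\le2T$ for every $g$, while $I(g^*)\le2T-T^2$.

The coefficient is therefore at most $k^2T-2^{2-k}T^2$. This is negative for large $T$, so $\Gamma_\ell$ is not convex. ∎
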